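\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}
\title{A Wishart tail bound by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of Zhu's tail bound for the
  Gaussian sample covariance matrix. Integration by parts replaces
  both Lieb's concavity theorem and the combinatorics of matrix
  moments, and it yields a slightly stronger bound.
\end{abstract}

\section{Main result}
Take independent vectors $\xi_1,\dots,\xi_n$ with law
$\mathcal{N}_d(0,C)$, where $C\neq0$ may be singular, so that
$S=\sum_k\xi_k\xi_k^\top$ has the Wishart law $\mathcal{W}_d(n,C)$.
Building on \citet{gittens}, \citet{zhu} bounded the tails of
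$\frac1nS-C$ with small explicit constants. That proof estimates all
matrix moments of $\xi_k\xi_k^\top-C$ by counting Gaussian pairings.
It then passes to the sum by the method of \citet{tropp}, which rests
on the concavity theorem of \citet{lieb}. We work with the whole sum
from the start and need neither step. Our main tools are Gaussian
integration by parts and the convexity of the scalar exponential.

\medskip
\noindent\textbf{Notation:} A symmetric matrix $X$ has eigenvalues
$\lambda_1(X)\geq\dots\geq\lambda_d(X)$, trace $\tr(X)$ and operator
norm $\|X\|$. The semidefinite order is $\preceq$, and
$e_1,\dots,e_d$ is the standard basis of $\mathbb{R}^d$.

\begin{thm}\label{thm:main}
  Let $S\sim\mathcal{W}_d(n,C)$ and $\theta\geq0$. Put
  $r=\tr(C)/\|C\|$ and $\delta=\theta(r+1)/n$. Then
  \begin{align}
    \Pr\bigl\{\lambda_1(\tfrac1nS-C)\geq(\sqrt{2\delta}+\delta)\|C\|\bigr\}
    &\leq de^{-\theta},\label{eq:upper}\\
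    \Pr\bigl\{\lambda_1(C-\tfrac1nS)\geq\sqrt{2\delta}\,\|C\|\bigr\}
    &\leq de^{-\theta},\label{eq:lower}\\
    \Pr\bigl\{\|\tfrac1nS-C\|\geq(\sqrt{2\delta}+\delta)\|C\|\bigr\}
    &\leq 2de^{-\theta},\label{eq:norm}\\
    \Pr\bigl\{\max_\ell|\lambda_\ell(\tfrac1nS)-\lambda_\ell(C)|
    \geq(\sqrt{2\delta}+\delta)\|C\|\bigr\}
    &\leq 2de^{-\theta}.\label{eq:all}
  \end{align}
\end{thm}

\begin{remark}
  The four inequalities in Theorem~1 of \citet{zhu} all have the
  threshold $(\sqrt{2\delta}+2\theta r/n)\|C\|$. In the fourth,
  $\|C\|$ is written as $\kappa_\ell\lambda_\ell(C)$ with
  $\kappa_\ell=\lambda_1(C)/\lambda_\ell(C)$. Since $r\geq1$, we have
  $\delta\leq2\theta r/n$, so Theorem~\ref{thm:main} implies all
  four. The coefficient $2r$ improves to $r+1$, and the lower tail
  needs no linear term. For $d=1$, Eqs.~\eqref{eq:upper}
  and~\eqref{eq:lower} are the two chi-square bounds of
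  \citet{laurent}.
\end{remark}

\begin{remark}
  \citet{bishop17} noted that Zhu's inequality
  $\E(\xi\xi^\top-C)^p\preceq\E(\xi\xi^\top)^p+C^p$ is stated without
  proof, and they derived a stronger one from a noncommutative
  binomial formula. \citet[Section~4.2]{bishop18} estimate
  $\E\exp(u\xi\xi^\top)$ from an exact integral formula. Such
  estimates for one summand must still be transferred to the sum,
  which is the role of Lieb's theorem. The dimension-free bounds of
  \citet{koltchinskii} and \citet{zhivotovskiy} are of better order
  for large $d$, but they do not give the constants above.
\end{remark}

\section{Proof}
We bound the trace moment generating function through a differential
inequality. This strategy is due to \citet{mackey}, who extended the
scalar method of \citet{chatterjee}; \citet{huang} give a semigroup
version. Theorem~4.1 of \citet{mackey} needs an almost sure bound on a
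conditional variance, and it covers only bounded matrices. Here the
corresponding variance contains the term $\tr(S)C$. What we add is
that a second integration by parts controls this term on average,
while Lemma~\ref{lem:entries} controls the others.

Rescale so that $\|C\|=1$. Then $0\preceq C^2\preceq C\preceq I$ and
$\tr(C)=r\geq1$. For $u<1/2$, put
\[
  Y=S-nC,\qquad W=e^{uY},\qquad \phi(u)=\E\tr(W).
\]
Writing $\xi_k=C^{1/2}g_k$ with $g=(g_1,\dots,g_n)$ standard Gaussian,
we have $-nI\preceq Y\preceq|g|^2I$. So, locally uniformly in $u$,
every integrand below is bounded by a polynomial in $|g|$ times
$e^{c|g|^2}$ with $c<1/2$. This justifies integrating by parts and
differentiating under the expectation. In particular,
$\phi'(u)=\E\tr(YW)$.

The first lemma is deterministic.

\begin{lem}\label{lem:entries}
  In an orthonormal basis in which $Y=\mathrm{diag}(y_1,\dots,y_d)$,
  \[
    C_{ij}S_{ij}\geq0,\qquad
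    0\leq S_{ii}\leq n+y_i,\qquad
    0\leq(CS)_{ii}\leq n+y_i .
  \]
\end{lem}
\begin{proof}
  We have $S_{ij}=nC_{ij}$ for $i\neq j$, while $0\leq C_{ii}\leq1$
  and $0\leq S_{ii}=nC_{ii}+y_i$. This gives the first two claims.
  For the third,
  \[
    0\leq\sum_jC_{ij}S_{ij}=(CS)_{ii}=n(C^2)_{ii}+C_{ii}y_i
    \leq C_{ii}(n+y_i)\leq n+y_i.\qedhere
  \]
\end{proof}

Next we integrate by parts. Eq.~\eqref{eq:stein} below is a form of
the identity of \citet{stein} and \citet{haff}, and the convexity step
is the idea behind Lemma~3.4 of \citet{mackey}.

\begin{lem}\label{lem:parts}
  For $u<1/2$,
  \begin{equation}\label{eq:trace}
    \E[\tr(Y)\tr(W)]=2u\E\tr(CSW).
  \end{equation}
  Moreover, $\phi'(u)=uq$ for a number $q=q(u)$ with
  \begin{equation}\label{eq:q}
    0\leq q\leq
    \E\Bigl[\frac12\tr(S)\tr(CW)+\frac r2\tr(SW)+\tr(CSW)\Bigr].
  \end{equation}
\end{lem}
\begin{proof}
  Let $\partial_{ka}$ be the derivative in the $a$-th coordinate of
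  $\xi_k$, and let $F$ be $W$ or $\tr(W)I$. Gaussian integration by
  parts, $\E[\xi f(\xi)]=C\E\nabla f(\xi)$, applied to the entries of
  $F\xi_k$ gives
  $\E\xi_k^\top F\xi_k=\E\tr(CF)+\sum_a\E e_a^\top C(\partial_{ka}F)\xi_k$.
  Summing over $k$,
  \begin{equation}\label{eq:stein}
    \E\tr(YF)=\sum_{k,a}\E e_a^\top C(\partial_{ka}F)\xi_k .
  \end{equation}
  The usual formula for the derivative of a matrix exponential reads
  \[
    \partial_{ka}W=u\int_0^1
    e^{suY}(e_a\xi_k^\top+\xi_ke_a^\top)e^{(1-s)uY}\,ds .
  \]
  Its trace is $2u\,\xi_k^\top We_a$, so Eq.~\eqref{eq:stein} with
  $F=\tr(W)I$ is Eq.~\eqref{eq:trace}.

  With $F=W$, Eq.~\eqref{eq:stein} becomes $\phi'(u)=uq$, where
  $q=\E\int_0^1h(s)\,ds$ and
  \begin{align*}
    h(s)&=\tr(Ce^{suY})\tr(Se^{(1-s)uY})+\tr(Ce^{suY}Se^{(1-s)uY})\\
    &=\sum_{i,j}(C_{ii}S_{jj}+C_{ij}S_{ij})\,e^{suy_i+(1-s)uy_j}.
  \end{align*}
  The last line is written in the basis of Lemma~\ref{lem:entries},
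  so its coefficients are nonnegative. Thus $h$ is nonnegative and
  convex, and $0\leq\int_0^1h\leq\frac12(h(0)+h(1))$. Taking
  expectations gives Eq.~\eqref{eq:q}.
\end{proof}

These two lemmas give a differential inequality for $\phi$, which we
integrate as in Lemma~4.3 of \citet{mackey}.

\begin{lem}\label{lem:mgf}
  Let $B=r+1$. Then
  \[
    \log\frac{\phi(u)}{d}\leq\frac{nBu^2}{2}\quad(u\leq0),\qquad
    \log\frac{\phi(u)}{d}\leq\frac{nBu^2}{2(1-Bu)}\quad(0\leq u<1/B).
  \]
\end{lem}
\begin{proof}
  Note that $1/B\leq1/2$. Put
  \[
    m=\E\sum_i(n+y_i)e^{uy_i}=n\phi+\phi'=n\phi+uq,\qquad
    \tau=\E\tr(CSW).
  \]
  Lemma~\ref{lem:entries} gives $\E\tr(SW)\leq m$ and
  $0\leq\tau\leq m$. Since $\tr(CW)\leq\tr(W)$ and
  $0\leq\tr(S)=nr+\tr(Y)$, Eq.~\eqref{eq:trace} gives
  $\E[\tr(S)\tr(CW)]\leq nr\phi+2u\tau$. So by Eq.~\eqref{eq:q},
  \begin{equation}\label{eq:closed}
    q\leq\frac r2(n\phi+m)+(1+u)\tau .
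  \end{equation}

  If $u\leq0$, then $(1+u)\tau\leq m\leq n\phi$, so $q\leq nB\phi$.
  Hence $(\log\phi)'(u)\geq nBu$. Integrating over $[u,0]$, with
  $\phi(0)=d$, proves the first bound.

  If $u\geq0$, substitute $n\phi=m-uq$ in Eq.~\eqref{eq:closed}. As
  $\tau\leq m$ and $rB\geq2$,
  \[
    (1+ru/2)\,q\leq(B+u)\,m\leq(1+ru/2)\,Bm .
  \]
  Hence $\phi'\leq Bu(n\phi+\phi')$. For $0\leq v\leq u<1/B$ we
  therefore have $(\log\phi)'(v)\leq nBv/(1-Bv)\leq nBv/(1-Bu)$.
  Integrating over $[0,u]$ proves the second bound.
\end{proof}

It remains to apply Markov's inequality to the trace exponential, as
in \citet{ahlswede}, with the choice of $u$ from Lemma~8 of
\citet{birge}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  For $u\geq0$ we have $e^{u\lambda_1(\pm Y)}\leq\tr(e^{\pm uY})$, so
  $\Pr\{\lambda_1(\pm Y)\geq t\}\leq e^{-ut}\phi(\pm u)$ whenever
  $\pm u<1/2$. Put $x=\sqrt{2\delta}$, so that $\theta=nx^2/(2B)$.
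  The choice $u=x/(B(1+x))$ satisfies $Bu/(1-Bu)=x$, and
  Lemma~\ref{lem:mgf} gives
  \[
    \Pr\{\lambda_1(Y)\geq n(x+x^2/2)\}
    \leq d\exp\{-nu(x+x^2/2)+nux/2\}=de^{-\theta}.
  \]
  The choice $u=x/B$ gives
  \[
    \Pr\{\lambda_1(-Y)\geq nx\}
    \leq d\exp\{-nux+nBu^2/2\}=de^{-\theta}.
  \]
  These are Eqs.~\eqref{eq:upper} and~\eqref{eq:lower}, and a union
  bound gives Eq.~\eqref{eq:norm}. Eq.~\eqref{eq:all} then follows
  from Weyl's inequality
  $|\lambda_\ell(\frac1nS)-\lambda_\ell(C)|\leq\|\frac1nS-C\|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahlswede and Winter(2002)]{ahlswede}
R.~Ahlswede and A.~Winter (2002). Strong converse for identification
via quantum channels. \emph{IEEE Trans. Inform. Theory} 48, 569--579.

\bibitem[Birg\'e and Massart(1998)]{birge}
L.~Birg\'e and P.~Massart (1998). Minimum contrast estimators on
sieves: exponential bounds and rates of convergence.
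\emph{Bernoulli} 4, 329--375.

\bibitem[Bishop and Del~Moral(2017)]{bishop17}
A.~N. Bishop and P.~Del~Moral (2017). Matrix product moments in normal
variables. arXiv:1703.00353.

\bibitem[Bishop et~al.(2018)]{bishop18}
A.~N. Bishop, P.~Del~Moral and A.~Niclas (2018). An introduction to
Wishart matrix moments. \emph{Found. Trends Mach. Learn.} 11, 97--218.

\bibitem[Chatterjee(2007)]{chatterjee}
S.~Chatterjee (2007). Stein's method for concentration inequalities.
\emph{Probab. Theory Related Fields} 138, 305--321.

\bibitem[Gittens and Tropp(2011)]{gittens}
A.~Gittens and J.~A. Tropp (2011). Tail bounds for all eigenvalues of
a sum of random matrices. arXiv:1104.4513.

\bibitem[Haff(1979)]{haff}
L.~R. Haff (1979). An identity for the Wishart distribution with
applications. \emph{J. Multivariate Anal.} 9, 531--544.

\bibitem[Huang and Tropp(2020)]{huang}
D.~Huang and J.~A. Tropp (2020). Nonlinear matrix concentration via
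semigroup methods. arXiv:2006.16562.

\bibitem[Koltchinskii and Lounici(2017)]{koltchinskii}
V.~Koltchinskii and K.~Lounici (2017). Concentration inequalities and
moment bounds for sample covariance operators. \emph{Bernoulli} 23,
110--133.

\bibitem[Laurent and Massart(2000)]{laurent}
B.~Laurent and P.~Massart (2000). Adaptive estimation of a quadratic
functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

\bibitem[Lieb(1973)]{lieb}
E.~H. Lieb (1973). Convex trace functions and the
Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.} 11, 267--288.

\bibitem[Mackey et~al.(2014)]{mackey}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell and J.~A. Tropp
(2014). Matrix concentration inequalities via the method of
exchangeable pairs. \emph{Ann. Probab.} 42, 906--945.

\bibitem[Stein(1981)]{stein}
C.~M. Stein (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Ann. Statist.} 9, 1135--1151.

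\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp (2012). User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.} 12, 389--434.

\bibitem[Zhivotovskiy(2021)]{zhivotovskiy}
N.~Zhivotovskiy (2021). Dimension-free bounds for sums of independent
matrices and simple tensors via the variational principle.
arXiv:2108.08198.

\bibitem[Zhu(2012)]{zhu}
S.~Zhu (2012). A short note on the tail bound of Wishart distribution.
arXiv:1212.5860.

\end{thebibliography}
\end{document}
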